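# Maximum Margin Clustering via the Concave-Convex Procedure Can Be Slow from a Random Start under Every Small Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for *maximum margin clustering (MMC)* rely on the *concave-convex procedure (CCCP)*, which alternates between labeling the samples and training a support vector machine. Its speed is usually taken from experiments, and one might expect a random start and a little noise to rule out slow runs. We show that they do not. We consider the linear kernel, data in the unit ball, a bias that is zero or fixed by exact balance, and exactly solved subproblems. For every regularization constant $C>1$ we construct datasets of $n$ samples on which CCCP needs $n^{\Omega(\log n/\log\log n)}$ iterations from a $1-o(1)$ fraction of the starting directions. The bound survives *every* displacement of the samples by at most $n^{-A}$, where $A$ is a constant. In a variant, a third of the starts need that long just to come within a constant of their limiting objective value. The construction makes CCCP measure the perturbation and cancel it. In contrast, under Gaussian noise the expected number of iterations from the worst start is polynomial if the hinge is smoothed, or if $C<1$ and the noise is small.

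## 1 Introduction

Clustering asks for a partition of unlabeled data into coherent groups. Maximum margin clustering, introduced by Xu et al. [13], chooses the partition on which a support vector machine (SVM) would do best. The problem is non-convex, and its homogeneous hard margin version is NP-hard [5].

Methods for large datasets therefore settle for local search. Zhang, Tsang and Kwok [15] alternate between labels and hyperplanes. Zhao, Wang and Zhang [16] pointed out that this has no guarantee on its speed, and combined cutting planes with CCCP to obtain a linear time bound. Their bound in turn uses an empirical observation: the number of CCCP iterations is small and does not grow with the sample size.

What can be proved in place of this observation? A worst-case example would not settle the matter. The $k$-means method has exponential examples [11], yet it is polynomial from every start once the data are slightly perturbed [2]. Moreover, CCCP is initialized at random. The relevant question is whether *noisy data and a random start together* guarantee polynomial convergence.

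In this paper we answer this question for CCCP on the full linear MMC objective. The data lie in the unit ball, the bias is zero or fixed by exact balance, and each SVM is solved exactly.

1. For every $C>1$ the answer is no. There is a ball of datasets of inverse polynomial radius throughout which CCCP needs $n^{\Omega(\log n/\log\log n)}$ iterations from a $1-o(1)$ fraction of the starts (Theorem 4.3).
2. On a variant, for a third of the starts, the objective is still a constant above its limit after that many iterations (Theorem 4.4).
3. The answer is yes, even from the worst start, if $C<1$ and the Gaussian noise is small. It is also yes for every $C$ if the corner of the hinge is rounded over an inverse polynomial width (Theorem 5.1).

The objective is bounded, so a superpolynomial run must make steps far smaller than the noise. We obtain such steps from a hierarchy of small machines. Each one measures the errors of the machines below it, cancels them, and then runs the next machine at a finer scale.

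Section 2 reviews the problem and earlier work. Section 3 gives the construction and section 4 analyzes it. Section 5 proves the upper bounds, and section 6 concludes.

## 2 Notations and Related Works

**2.1 Maximum Margin Clustering** Given $x_1,\dots,x_n\in\mathbb R^d$, the formulation of [16] minimizes $\frac12\|w\|^2+\frac Cn\sum_i(1-|w^Tx_i+b|)_+$ subject to $|\sum_i(w^Tx_i+b)|\le l$. We treat two cases. One is $b=0$ with no constraint. The other is *exact balance*, $l=0$, which amounts to centering the data and setting $b=0$. With $c=C/n$, both give

$$J(w)=\tfrac12\|w\|^2+c\sum_i(1-|w^Tx_i|)_+ .\tag{2.1}$$

**2.2 Concave-Convex Procedure** CCCP [14, 9] linearizes the absolute values at the current iterate $w_t$. It sets $y_i=\operatorname{sign}(w_t^Tx_i)$, with $\operatorname{sign}(0)=1$, and lets $w_{t+1}$ minimize

$$J_y(w)=\tfrac12\|w\|^2+c\sum_i(1-y_iw^Tx_i)_+ .$$

It *stops* when $w_{t+1}=w_t$. This is the CCCP iteration of [16] with all constraints in the working set. Cutting planes may also be used inside each SVM, as in [12]. We do not analyze partial working sets.

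Since $J\le J_y$ with equality at $w_t$, strong convexity gives

$$J(w_t)-J(w_{t+1})\ge\tfrac12\|w_{t+1}-w_t\|^2.\tag{2.2}$$

A vector $w$ minimizes $J_y$ if and only if

$$w=\sum_i\alpha_iy_ix_i,\qquad 0\le\alpha_i\le c,\tag{2.3}$$

with $\alpha_i=c$ when $y_iw^Tx_i<1$ and $\alpha_i=0$ when $y_iw^Tx_i>1$. General rates for CCCP, such as those in [6], bound the time to reach an almost stationary point. They do not say that such a point is near the limit of the run.

**2.3 Smoothed Analysis** Smoothed analysis [10] measures running time after a random perturbation of the input. It gives polynomial bounds for $k$-means [2] and for local max-cut on complete graphs [1]. Section 5 borrows from the $k$-means analysis the observation that few perturbed points can be near one hyperplane.

Two earlier lower bounds are closest to ours. Christ and Yannakakis [3] give bounds for policy iteration that tolerate arbitrary small perturbations, in a model that preserves the transition structure. Michel and Scott [7] show that 3-FLIP for max-cut has long executions from a random start when the edges of a sparse graph are perturbed. Their executions first tune the gains by subset sums and then run a counter, and we share this idea of tuning before counting. In their work the moves are chosen with knowledge of the noise. Here every coordinate is perturbed, and a deterministic algorithm has to find the correction itself.

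Driving a symmetric threshold network with a clock is a known device [8]. Our measurements use successive approximation, as analog-to-digital converters do. The trade of size for precision is reminiscent of the differencing method [4].

**2.4 Notations** A *$\sigma$-perturbation* moves each sample by at most $\sigma$. Centering a $\sigma$-perturbation of centered data gives a $2\sigma$-perturbation, so our lower bounds cover both cases of section 2.1. A *form* is an affine function. Its *weight* is the sum of the absolute values of its coefficients, including the constant. Throughout, $C$ is fixed.

## 3 A Self-Calibrating Dataset

In this section we introduce a simple model of computation, show that CCCP simulates it, and build a slow instance of the model.

**3.1 Switching Systems** A *switching system of size $P$* has a set $V$ of *switches* and a set of *gates*, at most $P$ objects in all. Gate $i$ has a form $\varphi_i$. Switch $j$ has a *bias* $b_j$ and a form $g_j$, called its *gap*. For $v\in\mathbb R^V$ write

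$$\varphi_i(v)=a_{i0}+\sum_j a_{ij}v_j,\qquad g_j(v)=D_{j0}+\sum_kD_{jk}v_k .$$

The gate weights and the numbers $|b_j|$ sum to at most $P$, and each gap has weight at most $P^{-2}$. A *perturbation of the system* replaces each form $\psi$ by $\tilde\psi$, where $\tilde\psi-\psi$ has weight at most $P^{-9}$.

Given gate outputs $o_i\in\{0,1\}$, one step computes *forces* $f$, a *state* $z$, *positions* $v$ and new outputs:

$$f_j=b_j+\sum_io_ia_{ij},\quad z_j=\mathbf 1[f_j>0],\quad v_j=z_j\tilde g_j(v),\quad o_i'=\mathbf 1[\tilde\varphi_i(v)>0].\tag{3.4}$$

The third equation is a contraction. It has a unique solution $v(z)$, and $\|v(z)\|_\infty\le4P^{-2}$. Ties in the last equation may be resolved arbitrarily. We call the values 1 and 0 *on* and *off*. The step is *proper* if $|f_j|\ge\frac14$ and $\tilde g_j(v(z))>0$ for all $j$.

To turn a system into data, let $C>1$, fix $h\in(1,\sqrt C)$, and put
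$$\gamma=P^{-1},\qquad \zeta=P^{-3},\qquad \delta=P^{-6},\qquad N=P^2.$$
Take orthonormal vectors $e_0$ and $e_j$ $(j\in V)$. The samples are a *pin* $p_0=e_0/h$, two *walls* for each switch, and one sample for each gate:

$$p_j^0=p_0+\gamma e_j,\qquad p_j^1=p_0+\gamma\Big(\delta D_{j0}p_0+\sum_kD_{jk}e_k-e_j\Big),$$
$$x_i=\zeta\Big(\delta a_{i0}p_0+\sum_ja_{ij}e_j\Big).$$

Let $S$ be the sum of these samples. Add $N$ copies of each of the two *anchors*

$$x_\pm=\pm\frac{F}{2cN}-\frac S{2N},\qquad F=he_0-\frac c2p_0+c\sum_{\text{gates}}x_i+2c\zeta\sum_jb_je_j .\tag{3.5}$$

Then $n=2P^2+O(P)$ and $x_\pm=\pm(h/C)e_0+O(1/P)$. For large $P$ the data are centered and lie in the unit ball. A labeling is *standard with outputs $o$* if the pin and walls have label $1$, the anchors $x_\pm$ have labels $\pm1$, and gate $i$ has label $2o_i-1$.

**THEOREM 3.1.** *There is a constant $A$ such that, for large $P$, every $n^{-A}$-perturbation of this dataset determines a perturbation of the system and an affine map $w(v)$ with the following property. If the labeling is standard with outputs $o$ and the step (3.4) is proper, then the next CCCP iterate is $w(v(z))$, and its labeling is standard with outputs $o'$.*

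*Proof.* Let $\sigma=n^{-A}$, and mark perturbed samples with a tilde. Define $w(v)$ by
$$\tilde p_0^Tw=1,\qquad (\tilde p_j^0)^Tw=1+\gamma\delta v_j\quad(j\in V).$$
The matrix of these equations has an inverse of norm $P^{O(1)}$. Hence the coefficients of $w(v)$ are within $\sigma P^{O(1)}$ of those of $he_0+\delta\sum_jv_je_j$. Put

$$\tilde g_j(v)=v_j+\frac{(\tilde p_j^1)^Tw(v)-1}{\gamma\delta},\qquad \tilde\varphi_i(v)=\frac{\tilde x_i^Tw(v)}{\zeta\delta}.$$

For large $A$ this is a perturbation of the system.

Let $w=w(v(z))$. The pin and the walls $p_j^{z_j}$ have margin exactly 1. The other wall of switch $j$ has margin $1+\gamma\delta\tilde g_j>1$. Gates have margin $o(1)$, and anchors have margin $h^2/C+o(1)\in(0,1)$. So $w$ induces the stated labeling. It remains to check that the multipliers of the pin and the tight walls, which (2.3) determines, lie in $[0,c]$.

First use the unperturbed samples and the vector $he_0+\delta\sum_j v_j(z)e_j$. The anchors contribute $F$ to (2.3). Write the multiplier of $p_j^{z_j}$ as $\alpha_j=2c\zeta\mu_j/\gamma$. Coordinate $j$ of (2.3) reads

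$$(2z_j-1)\mu_j=f_j+\sum_kz_k\mu_kD_{kj}-\frac{\delta v_j}{2c\zeta}.$$

Summing absolute values gives $\sum_j|\mu_j|\le2P$, and therefore $\mu_j=|f_j|+o(1)$. Thus $\alpha_j\ge cP^{-2}/4$ and $\sum_j\alpha_j\le4c/P$. Coordinate 0 now shows that the pin has multiplier $c/2+o(c)$.

The matrix of tight samples also has an inverse of norm $P^{O(1)}$. Perturbation therefore changes the multipliers by at most $\sigma P^{O(1)}$, and for large $A$ they stay in $(0,c)$. $\square$

**3.2 A Hierarchy of Machines** Let $R$ be a large integer and set

$$L=\Big\lfloor\frac{\log R}{\log\log R}\Big\rfloor,\quad P=R^{10},\quad Q=P^3,\quad \epsilon=P^{-4},$$
$$\kappa=\frac\epsilon{2Q},\quad B=\lceil\log_2(1/\epsilon)\rceil,\quad\Gamma_\ell=3^{L-\ell}R^5 .$$

Note that $\epsilon^2=2\kappa/P$. The system has levels $1,\dots,L$, and larger indices are *deeper*. Each level below $L$ in index works in $R$ rounds. In a round it calibrates all deeper forms, starts the next level at a scale about $Q$ times smaller, and waits for it to finish.

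We build the levels in the order $L,\dots,1$. Each new level adds terms to deeper forms, and gaps start as zero. Inside a form, the name of a switch denotes its position.

We define each gate by an expression "linear part minus threshold $\theta_i$". *Only the linear part is entered in the form at that point.* The threshold is supplied later by the level above, in item 6.

A level $\ell<L$ has the following parts.

1. **Controls.** The deeper forms are divided into *phases*. Phase 0 contains all deeper gates. For $p>\ell$, phase $p$ contains the gaps of level $p$. The control switches are $\rho$, a switch $\tau_p$ for each $p>\ell$, and a switch $q_{p,k}$ for each phase $p$ and $1\le k\le B$. Each has bias $-\frac32$.

2. **Cells.** A cell *watches* one deeper gate. It has a *relay* switch $r$ of bias $-\frac52$, a *memory* switch $m$ of bias $-\frac12$, and its own gate $r+m-\frac12$. The term $r$ is added to the watched gate.

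   There is a *calibration cell* $(\psi,k)$ for each deeper form $\psi$ and $1\le k\le B$. It watches $\psi$ if $\psi$ is a gate, and the sensor of $j$ (item 5) if $\psi=g_j$. There are also $R$ *finish cells*, which watch the last clock gate of level $\ell+1$. Their relays have bias $-\frac72$ instead.

3. **Clamps.** There is a *release gate*, and a *raise gate* for each $p>\ell$:
$$\rho+\sum_{\text{finish relays}}r+\Gamma_\ell\sum_{j\text{ deeper}}v_j-\tfrac12,\qquad \tau_p+2\Gamma_\ell\sum_{j\text{ in level }p}v_j-\tfrac12 .$$
The bias of each deeper switch is lowered by $\Gamma_\ell$.

4. **Clock.** An *instruction* is a vector indexed by the controls, relays and memories of the level. It has entry $2$ to *set* a control or *open* a relay, $-2$ to *clear* a memory, and 0 elsewhere. The program $\beta^1,\dots,\beta^M$ consists of $R$ rounds of table 1 followed by one empty instruction.

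   Let $\beta^0=0$ and $H=1+\max_s\|\beta^s-\beta^{s-1}\|_1$. There are switches $\chi_1,\dots,\chi_M$ of bias $-\frac12$. With $\chi_0$ read as the constant 1, clock gate $s$ is
$$H(4\chi_{s-1}+2\chi_s-3)+(\beta^s-\beta^{s-1})^Tv .$$
If instruction $s$ *waits* for a memory $m$, we add $2H(m-1)$ to this expression.

5. **Sensors.** Each switch $j$ of the level has a gate $v_j/8$, with threshold 0.

6. **Fine terms.** We add:
   - $-\epsilon\sum_k2^{-k}(m_{\psi,k}+q_{p,k})$ to each form $\psi$ of phase $p$, where $m_{\psi,k}$ is the memory of cell $(\psi,k)$;
   - $2\epsilon\tau_p$ to the gap, and $-(2\epsilon+\kappa)\tau_p/8$ to the sensor, of each switch of level $p>\ell$;
   - $\rho/Q$ to each gap and $-\theta_i\rho/Q$ to each gate $i$ of level $\ell+1$;
   - $\kappa\rho$ to each gate deeper than level $\ell+1$.

| Line | Instructions (one per pair of braces) |
|---|---|
| 1 | For $p=0,\ell+1,\dots,L$, perform lines 1a and 1b, omitting $\tau_0$. |
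| 1a | {set $\tau_p$} |
| 1b | For $k=1,\dots,B$: {set $\tau_p$ and $q_{p,k}$}, then {set $\tau_p$; open the relays of the cells $(\psi,k)$ with $\psi$ in phase $p$} |
| 2 | { } |
| 3 | {set $\rho$; open this round's finish relay} |
| 4 | { }, waiting for this round's finish memory |
| 5 | {clear all calibration memories} |

Table 1: One round of level $\ell$.

Level $L$ consists of a clock with two empty instructions, together with its sensors.

To supply the top scale, add the constant $1/Q$ to each gap of level 1, the constant $-\theta_i/Q$ to each gate $i$ of level 1, and the constant $\kappa$ to every deeper form.

Finally, for each switch $j$ add a *starter* gate with the form
$$1+\Gamma_0\Big(\sum_{k\in V}v_k+|V|v_j\Big).$$
Lower each bias by the sum of the coefficients of that switch in all starters. With this correction the starters contribute no force when they are all on. Otherwise they contribute at most $-\Gamma_0$ to every force.

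**THEOREM 3.2.** *For large $R$ this is a switching system of size $P$, and $|f_j|\ge\frac14$ for every $j$ and all outputs.*

*Proof.* Let $n_\ell$ count the switches and gates in levels $\ge\ell$. Since $M=O(RBL)$, we have $n_\ell\le6Bn_{\ell+1}+O(RBL)$. As $B=O(\log R)$, this gives $n_1\le R^{2+o(1)}$.

Apart from the terms involving some $\Gamma_\ell$, all coefficients, thresholds and biases have total absolute value $O(n_1^2)\le R^5$. The remaining terms total $O(n_1^2\Gamma_0)\le R^{9+o(1)}$. Each gap has weight at most $1/Q+5L\epsilon\le2/Q$.

Biases are half-integers, and all linear coefficients of gates other than sensor terms and fine terms are integers. A sensor contributes at most $\frac18$ to a force, and the fine terms contribute $o(1)$. $\square$

The clamps of level $\ell'$, with their bias correction, contribute at most $2\Gamma_{\ell'}$ in absolute value to any deeper force. For $0\le\ell<L$,

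$$\Gamma_\ell>R^5+\sum_{\ell<\ell'<L}2\Gamma_{\ell'} .\tag{3.6}$$

So a contribution of size $\Gamma_\ell$ outweighs all deeper clamps and all ordinary terms.

## 4 Theoretical Analysis

In this section we show that a calibrated level executes its program and calibrates the next one. Fix any perturbation of the system.

Level $\ell$ is *ready at scale $\eta>0$* in a state $z^\circ$ if all switches of levels $\ge\ell$ are off and the following hold at $v^\circ=v(z^\circ)$:

- each gap of level $\ell$ is within $\epsilon\eta$ of $\eta$;
- each gate $i$ of level $\ell$ is within $\epsilon\eta$ of $-\theta_i\eta$;
- each deeper form lies in $[\epsilon\eta/4,\epsilon\eta]$.

While analyzing level $\ell$, we measure positions and values of forms in units of $\eta$. The implied constants in Theorems 4.1 and 4.2 are absolute.

**THEOREM 4.1.** *Let level $\ell$ be ready in $z^\circ$. Let $z$ be any state that agrees with $z^\circ$ on levels $<\ell$, and let $v=v(z)$.*

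*(a) Every form $\psi$, with unperturbed coefficients $\psi_j$, satisfies*
$$\tilde\psi(v)=\tilde\psi(v^\circ)+\sum_{j\text{ in levels}\ \ge\ell}\psi_jv_j+O(\epsilon^2).\tag{4.7}$$

*(b) The gaps of level $\ell$ equal $1+O(\epsilon)$. Deeper positions are $O(1/Q)$, and they are $O(\epsilon)$ if the switch $\rho$ of level $\ell$ is off.*

*(c) Each gate of level $\ell$, other than a sensor, has the output given by its defining expression with $z_j$ substituted for the switches of level $\ell$ and 0 for deeper ones.*

*Proof.* Put $\Delta=v-v^\circ$. Every perturbed gap has weight below $\frac14$. Subtracting the two position equations gives $\|\Delta\|_\infty\le1+\epsilon+\frac14\|\Delta\|_\infty$, so $\|\Delta\|_\infty\le2$.

Let $\Delta_*$ be the largest $|\Delta_j|$ in levels $<\ell$. The states agree there, and an unperturbed gap depends only on switches shallower than its own. Hence $\Delta_*\le\frac14\Delta_*+2P^{-9}$. The terms omitted from (4.7) total at most $P\Delta_*+2P^{-9}=O(\epsilon^2)$. This proves (a).

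For a gap of level $\ell$, the sum in (4.7) vanishes. For a deeper gap it is $O(1/Q)$. If $\rho$ is off, level $\ell$ contributes only $O(\epsilon)$ to that sum, and deeper levels contribute at most a quarter of the largest absolute deeper position. This proves (b).

By (a) and (b), a gate in (c) differs from its defining expression by $O(P\epsilon+P/Q)=o(1)$. The expression has absolute value at least $\frac12$. $\square$

A *run of level $\ell$* starts in a ready state and follows (3.4), with the switches of levels $<\ell$ frozen and no net force from their clamps or from the starters. By Theorem 4.1(c) it obeys the following rules, whatever the deeper gates output.

**Clock rule.** Suppose exactly $\chi_1,\dots,\chi_s$ are on. Then clock gates $1,\dots,s$ are on and those after $s+1$ are off. Gate $s+1$ is on unless it waits for a memory that is off. The instruction terms telescope, so the next step executes $\beta^{s+1}$ and advances the clock, or repeats $\beta^s$. A waiting gate that is on also pushes up its finish memory, which is already on and is never cleared.

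**Cell rule.** A control is on exactly when it is set. A relay that is not open is off. An open calibration relay turns on exactly when its watched gate or its own cell's gate is on. An open finish relay needs two of three gates: these two and the release gate. Unless cleared, a memory is on exactly when it or its relay was on one step earlier.

**Clamp rule.** This follows from (3.6). If all clamp gates of level $\ell$ are off, all deeper switches are off at the next step. If only raise gate $p$ is on, exactly the deeper switches of level $p$ are on at the next step. If only the release gate is on, level $\ell$ exerts no net force on deeper switches.

Call a state *terminal for level $\ell$* if $\chi_1,\dots,\chi_{M-1}$ and the level's finish memories are on, and no other switch of levels $\ge\ell$ is on, except possibly $\chi_M$. The rules keep such a state terminal.

**THEOREM 4.2.** *In every run of level $\ell$, the last clock gate eventually turns on. This first happens after at least $R^{L-\ell}$ steps, in a terminal state. Up to and including that time, all gaps of levels $\ge\ell$ are positive.*

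*Proof.* For $\ell=L$ the gate turns on after one step, and Theorem 4.1(b) gives positivity. Let $\ell<L$, and assume the theorem for $\ell+1$. We follow one round, which begins with all controls, relays, calibration memories and deeper switches off.

*Calibration.* For a deeper form $\psi$ define its residual

$$u_\psi=\tilde\psi(v^\circ)-\epsilon\sum_k2^{-k}z_{m_{\psi,k}}-\begin{cases}0&\text{if }\psi\text{ is a gate},\\ \kappa&\text{if }\psi\text{ is a gap}.\end{cases}$$

Initially $0\le u_\psi\le\epsilon$. By Theorem 4.1(b), replacing positions by states in level-$\ell$ terms of total weight $O(\epsilon)$ costs $O(\epsilon^2)$.

Consider the step at which $q_{p,k}$ is on. All relays of level $\ell$ are off, and all earlier readings have reached their memories.

If $p=0$, all deeper switches are off. By (4.7), each gate $\psi$ of this phase has value
$$u_\psi-2^{-k}\epsilon+O(\epsilon^2).$$
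The next step copies its output to the relay of $(\psi,k)$, and the following step stores it. Let $E=O(\epsilon^2)$ bound the error term. If the bit is stored, the new residual is at least $-E$. If it is not stored, the residual is at most $2^{-k}\epsilon+E$. By induction on $k$, after bit $k$ we have

$$-E\le u_\psi\le2^{-k}\epsilon+E.\tag{4.8}$$

Since $2^{-B}\le\epsilon$, every deeper gate ends with residual $O(\epsilon^2)$. This includes the sensors.

If $p>0$, the deeper switches that are on are exactly those of level $p$. For such a switch $j$, none of them occurs in $g_j$, and only $j$ occurs in its sensor. So (4.7) gives
$$v_j=\tilde g_j(v)=u_{g_j}+\kappa+2\epsilon-2^{-k}\epsilon+O(\epsilon^2).$$
The sensor has already been calibrated, so its value is
$$\tfrac18(v_j-2\epsilon-\kappa)+O(\epsilon^2)=\tfrac18(u_{g_j}-2^{-k}\epsilon)+O(\epsilon^2).$$
Hence (4.8) holds for gaps too, with a larger $E=O(\epsilon^2)$. After line 2, all residuals are $O(\epsilon^2)$.

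*Running the next level.* When line 3 is first executed, all deeper switches are off. The finish relay is off too, because the release gate and its own gate were off one step earlier. Put $\eta'=v_\rho/Q=(1+O(\epsilon))/Q$. By (4.7), up to errors $O(\epsilon^2)$:

- the gaps of level $\ell+1$ equal $\eta'+\kappa$;
- its gates equal $-\theta_i\eta'$;
- all forms deeper than level $\ell+1$ equal $\kappa$.

Since $\kappa=(\frac12+o(1))\epsilon\eta'$ and $\epsilon^2=o(\kappa)$, level $\ell+1$ is ready at scale $\eta'$. The tolerances are the same as for level $\ell$, so errors do not accumulate across levels.

Level $\ell$ now repeats line 3 without changing state until the last clock gate of level $\ell+1$ turns on. The deeper levels therefore perform a run of level $\ell+1$. By induction it takes at least $R^{L-\ell-1}$ steps and reaches a terminal state.

In the next two steps, the finish relay and then its memory turn on. This preserves the three estimates above, except that the relay adds a positive term to the watched gate. That gate is on already. The proof of Theorem 4.1(c) treats each gate separately, so level $\ell+1$ still obeys its rules and remains terminal. Line 4 turns off $\rho$ and the relay. After line 5 all deeper switches and calibration memories are off, as the next round requires.

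After $R$ rounds, the last clock gate of level $\ell$ turns on for the first time, in a terminal state. At least $R^{L-\ell}$ steps have passed.

*Positivity.* The gaps of level $\ell$ are positive by Theorem 4.1(b). For a deeper switch $j$, let $\bar g_j$ be $\tilde g_j(v^\circ)$ plus the level-$\ell$ terms in (4.7). Before its phase, and after clearing, $\bar g_j\ge\epsilon/4$. During its phase, the term $2\epsilon\tau_p$ exceeds everything subtracted. Between its phase and clearing, $\bar g_j\ge\kappa-O(\epsilon^2)$. So $\bar g_j\ge\kappa/2$ at all times.

Suppose $\rho$ is off, and proceed by induction on the level of $j$. The positions in intermediate levels are nonnegative and $O(\epsilon)$. Their negative coefficients in $g_j$ have total size $O(L\epsilon)$. Therefore
$$\tilde g_j\ge\kappa/2-O(L\epsilon^2)>0.$$

Suppose $\rho$ is on. During the run of level $\ell+1$, positivity follows from the theorem for that level. Afterwards, no deeper switch that is on occurs in an unperturbed gap, so $\tilde g_j=\bar g_j+O(\epsilon^2)>0$. $\square$

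We can now prove the main result. Only the direction of $w_0$ matters, so a uniformly random direction may be represented by a standard Gaussian vector.

**THEOREM 4.3.** *For every $C>1$ there are constants $A,a>0$ with the following property. For infinitely many $n$ there are a centered dataset of $n$ samples in the unit ball of $\mathbb R^d$, $d\le n$, and a set $U\subset\mathbb R^d$ of Gaussian measure $1-o(1)$, such that for every $n^{-A}$-perturbation and every $w_0\in U$, CCCP makes at least $n^{a\log n/\log\log n}$ iterations before it stops.*

*Proof.* Use the dataset of section 3.1 for the system of section 3.2. Write $\xi_0,\xi_j$ for the coordinates of $w_0$. Negating $w_0$ negates the run, up to the resolution of ties, which the analysis leaves arbitrary. So we may condition on $\xi_0>0$. With probability $1-o(1)$,

$$\xi_0\ge P^{-1/4},\qquad\|w_0\|\le2\sqrt P,\qquad\Big|\sum_{j\in V}\xi_j\Big|\le\frac{|V|}2,\qquad\min_{j\in V}\xi_j\le-1 .$$

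This event does not involve the perturbation. The pin, walls and anchors are within $O(1/P)$ of fixed nonzero multiples of $e_0$, so the first two conditions make the initial labeling standard. The last two make some starter off.

By (3.6) the first step gives $z=0$ and $v=0$. The constants added to the forms make level 1 ready at scale $1/Q$, since $P^{-9}=o(\kappa)$. From then on all starters are on, because $\|v\|_\infty\le4P^{-2}$. The system thus performs a run of level 1.

By Theorems 3.2 and 4.2 all these steps are proper, so by Theorem 3.1 CCCP follows them. The label of the last clock gate of level 1 is negative at $w_1$ and turns positive only after at least $R^{L-1}$ further iterations. CCCP cannot stop earlier, since its iterates would then be constant. Finally, $n=\Theta(R^{20})$. $\square$

In particular, the bound holds with probability $1-o(1)$ under independent Gaussian noise of standard deviation $n^{-A-1}$ in every coordinate. It also holds after the data are rounded to $O(\log n)$ bits.

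The iterates in this run stay within $o(1)$ of $he_0$. A test on the relative decrease of the objective, like the one in [16], would end it at once. The next theorem shows that doing so can forfeit a constant part of the improvement that CCCP goes on to make.

**THEOREM 4.4.** *For every $C>1$ there are a constant $a'>0$ and datasets as in Theorem 4.3, with $U$ now of measure at least $\frac13$, such that for every $n^{-A}$-perturbation and every $w_0\in U$,*
$$J(w_t)\ge\lim_{s\to\infty}J(w_s)+a'\qquad\text{for all }t\le n^{a\log n/\log\log n}.$$

*Proof.* Before defining the starters, add a switch $*$ that belongs to no level. It has gap $1/Q$, bias $-\frac12$, and coefficient 1 in the last clock gate of level 1. It stays off during the run of level 1, so that run is unaffected. Omit its wall $p_*^1$ from the data.

For a small constant $\omega>0$, add $N'=\lfloor\omega N\rfloor$ copies of each of $\pm x_*$, where $x_*=\frac12(e_*-\delta p_0)$. Their standard labels are $\mp1$. Add $2cN'x_*$ to $F$ in (3.5), which cancels their contribution to (2.3). The anchors become $\pm(h/C)e_0+O(\omega)$, so they remain in the unit ball and inside the margin.

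While $v_*=0$ we have $\tilde x_*^Tw=-\delta/2+o(\delta)$. Thus the new labels persist and the proof of Theorem 3.1 applies. To make the initial labeling standard we also require $-\xi_0/\sqrt\omega\le\xi_*\le-P^{-1/4}$. For small $\omega$ and large $P$, all conditions hold together with probability at least $\frac13$.

For any labeling with correct anchor labels, the minimizer of $J_y$ is $he_0+O(\omega)$. To see this, replace the hinge terms of the anchors by their linear parts. This gives a minorant of $J_y$ whose minimizer is $F+O(\omega)$, since the other samples form an $O(\omega)$ fraction. At that point the anchors are inside the margin, so the minorant equals $J_y$. Consequently the anchors and walls keep their labels, and the anchors, gates and new samples have multiplier $c$.

Let $w_T$, $T\ge1$, be the first iterate at which the last clock gate of level 1 is on. Then $f_*=\frac12$. Coordinate $*$ of (2.3) gives
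$$(w_{T+1})_*=c\zeta+\gamma\alpha+O(n^{-A}),$$
where $\alpha\in[0,c]$ is the multiplier of $p_*^0$. This is $o(1)$ but much larger than $\delta$, so all $2N'$ new samples change label. The same equation then gives $(w_{T+2})_*=2cN'+o(1)=\Omega(1)$. By (2.2), this step lowers $J$ by a constant. Since $J$ never increases and $T\ge R^{L-1}$, the theorem follows. $\square$

## 5 When Does Noise Make CCCP Fast?

The construction uses the corner of the hinge, which holds a support vector at margin exactly 1 while the force on it varies. In this section we show that the corner is necessary. For a convex nonincreasing loss $\lambda$, define $J$, $J_y$ and CCCP as before, with $\lambda(m)$ in place of $(1-m)_+$. Inequality (2.2) still holds.

**THEOREM 5.1.** *Take centered data in the unit ball of $\mathbb R^d$, add independent $\mathcal N(0,\sigma^2I)$ noise to the samples with $0<\sigma\le1$, and optionally center again. Let $T$ be the largest number of CCCP iterations over all starts.*

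*(a) For every fixed $C>0$, if $\lambda'(0)=-1$ and $\lambda'$ is $K$-Lipschitz, then $\mathbb E\,T\le\operatorname{poly}(n,d,1/\sigma,K)$.*

*(b) For the hinge loss, if $C<1$ and $\sigma\le(C^{-1/2}-1)/(2\sqrt d+4\sqrt n)$, then $\mathbb E\,T\le\operatorname{poly}(n,d,1/\sigma)$.*

*Proof.* Put $r=1+2\sigma(\sqrt d+2\sqrt n)$ and $\alpha=\sigma^2/(100r(n+1)^4)$. Consider three events.

- $E_1$: all samples have norm at most $r$.
- $E_2$: for every unit vector $u$, at most $2d$ samples satisfy $|u^Tx_i|\le\alpha$.
- $E_3$: $\|\sum_is_ix_i\|\ge\alpha$ for each nonzero $s\in\{0,\pm1\}^n$ with at most $2d$ nonzero entries. Constant vectors $s$ are exempt if the data were centered again.

By Gaussian concentration, $E_1$ fails with probability at most $ne^{-2n}$.

Suppose $E_1$ holds and $E_2$ fails. Then some $u$ in a fixed $(\alpha/r)$-net of the sphere and some $2d+1$ samples satisfy $|u^T(x_i-x_{i_0})|\le4\alpha$, where $i_0$ is the first of them. Differences are unaffected by centering. Conditioning on the noise of sample $i_0$ bounds the probability by
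$$n^{2d+1}(3r/\alpha)^d(4\alpha/\sigma)^{2d}\le(n+1)^{-d}.$$

Each sum in $E_3$ is a spherical Gaussian with variance at least $\sigma^2/2$ per coordinate. So $E_3$ fails with probability at most $(2n+1)^{2d}(2\alpha/\sigma)^d\le(n+1)^{-d}$.

By (2.2), no labeling recurs before the last iteration. Sauer's lemma then gives $T\le1+\min\{2^n,(n+1)^d\}$. Hence the failures contribute $O(1)$ to $\mathbb E\,T$, and we assume all three events.

(a) The gradient of $J_y$ is $\Lambda$-Lipschitz, where $\Lambda=1+CKr^2$. If $n>2d$ and $w_{t-1}\ne0$ has labels $y$, then $E_2$ gives
$$\Lambda\|w_t\|\ge\|\nabla J_y(0)\|=c\Big\|\sum_iy_ix_i\Big\|\ge c\sum_i\frac{|w_{t-1}^Tx_i|}{\|w_{t-1}\|}\ge c\alpha .$$
So when $n>2d$, either the run stops at once or $\|w_t\|\ge c\alpha/\Lambda$ for all $t\ge2$.

Let $\eta=c\alpha^2/(2\Lambda r)$. Suppose that $t\ge2$ and that the steps into and out of $w_t$ both have length at most $\eta$. Let $y,y'$ be the labelings of $w_{t-1},w_t$, and let $I$ be the set where they differ. For $i\in I$ we have $|w_t^Tx_i|\le r\eta$. Hence $|I|\le2d$, by $E_2$ if $n>2d$ and trivially otherwise.

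Since $\nabla J_y(w_t)=0$,
$$\nabla J_{y'}(w_t)=c\sum_{i\in I}\big(\lambda'(w_t^Tx_i)+\lambda'(-w_t^Tx_i)\big)y_i'x_i .$$
The left side has norm at most $\Lambda\eta$, and each bracket is within $2Kr\eta$ of $-2$. Therefore
$$2c\Big\|\sum_{i\in I}y_i'x_i\Big\|\le3\Lambda\eta<2c\alpha .$$
By $E_3$, either $I$ is empty, or the data are centered and both labelings are constant. In both cases $w_{t+1}=w_t$.

Thus, apart from $O(1)$ steps, one of every two consecutive steps is longer than $\eta$. We have $J(w_1)\le C\lambda(0)$, and convexity of $\lambda$ gives $J\ge C\lambda(0)-C^2r^2/2$. By (2.2), $T\le2C^2r^2/\eta^2+O(1)$.

(b) Here $Cr^2\le1$. The vector $w=c\sum_iy_ix_i$ satisfies $|w^Tx_i|\le1$ for all $i$, so it minimizes $J_y$ by (2.3). The iterates are therefore those of the loss $\lambda(m)=1-m$, and the argument for (a) applies with $K=0$. $\square$

Rounding the corner of the hinge quadratically over a width $\mu\le1$ gives $K=1/\mu$ and changes $J$ by at most $C\mu/2$. An inverse polynomial change in the objective therefore suffices for part (a).

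## 6 Conclusions

We have studied exact CCCP for linear MMC in the unit ball, with zero bias or exact balance. For sufficiently small inverse polynomial noise, there is a threshold at $C=1$. Below it, Gaussian noise gives polynomial expected convergence from the worst start. Above it, there are datasets on which a random start converges superpolynomially slowly under every such perturbation. Smoothing the hinge restores the polynomial bound for every $C$.

Our lower bound is quasi-polynomial, and the exponent $A$ is large. We leave open whether an exponential bound holds from a random start under noise, and what happens under much stronger noise or with partial working sets.
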